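# Characterizing PAC-Learnability under General Class Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabbari, Holte and Zilles gave sufficient conditions for PAC-learning a noise-free target concept when the noise rates may depend on the instance, the target and the distribution. We give conditions that are necessary and sufficient. If the noise does not depend on the distribution, learning is possible exactly when the VC-dimension $d$ is finite, a Hellinger-type gap $\gamma$ is positive, and a new parameter $k$, the straddling dimension, is finite. Then $O((d\ln(1/\epsilon)+k+\ln(1/\delta))/(\gamma^2\epsilon))$ examples suffice, which is optimal up to a constant factor as a function of all five parameters. Noise rates may exceed $1/2$, and the noisy concepts need not be learnable themselves. We also characterize learnability under distribution-dependent noise that can be estimated from the empirical distribution. This covers every model that is smooth in the sense of Jabbari et al.

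## 1 Introduction

Most results on learning under class noise assume that a label is more likely to be right than wrong. This holds for random classification noise [2], constant partition classification noise [22], Massart noise [20] and Tsybakov noise (see [13] for recent work). The target concept is then the best predictor of the observed labels, and it can be found by fitting them. This reasoning fails for an annotator who is systematically wrong on an unknown part of the input space.

Jabbari, Holte and Zilles [16] proposed a framework with arbitrary noise rates and asked which noise models permit recovery of the noise-free target. Their main result [16, Theorem 6] states that a class of finite VC-dimension is learnable if the noise model is *noise-distinctive* and *smooth*. These conditions are far from necessary. For instance, random classification noise on an infinite input space is not smooth.

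Two other approaches apply to noise rates above $1/2$. One is to learn the noisy concept itself, which requires finite fat-shattering dimension [1, 17]. This requirement already fails for Massart noise. The other, closest to our work, is due to Wu, Grama and Szpankowski [24]. They let the label distribution range over a convex set determined by the instance and its true label, and they show that the Hellinger gap between these sets governs online learning. They allow larger label alphabets and adversarial instances, which we do not. Their model, however, does not describe how the noise at one instance is tied to the rest of the target. Once such dependence is allowed, separation of the convex hulls is not necessary for learning, and separation of the individual label distributions is not sufficient.

We identify the missing parameter. It measures how freely the noisy versions of *wrong* concepts can fall above and below the noisy version of the target. To our knowledge, no characterization of learnability was known in this setting. Our contributions are:

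*(i)* a combinatorial characterization of learnability for all noise models that do not depend on the distribution (Theorem 1);

*(ii)* a strategy that learns under every such model whenever any learner does, with a sample bound that is optimal in the worst case over models with given parameters (Theorems 1 and 2);

*(iii)* a characterization for distribution-dependent noise under an assumption strictly weaker than smoothness (Theorem 3), and a proof that this assumption cannot simply be dropped (Proposition 2).

Several of our tools come from earlier work. Selecting a hypothesis by pairwise tests follows Birgé [6]. Baraud and Birgé [3, 4] observed, for density estimation, that a VC-condition centered at a single member of the model suffices for such tests. We restrict a condition of this kind to the region where two concepts disagree, and we prove that it is then also necessary. Shattering parameters that involve two classes appear, for different tasks, in the work of Hu and Peale [15]. Further sources are named where they are used.

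## 2 Preliminaries

Let $\mathcal X$ be an input space. Let $\mathcal C$ be a class of at least two concepts $c:\mathcal X\to\{0,1\}$, and let $d$ be its VC-dimension. We identify concepts with sets. A *noisy concept* is a function $f:\mathcal X\to[0,1]$. A *sample* from $f$ and a distribution $D$ consists of independent examples $(x_1,y_1),\dots,(x_m,y_m)$, where $x_i\sim D$ and $y_i\in\{0,1\}$ has conditional mean $f(x_i)$.

We write $\widehat D$ for the empirical distribution of $x_1,\dots,x_m$, and
$$\mathrm{err}_D(c,c')=\Pr_{x\sim D}[c(x)\ne c'(x)],\qquad \langle u,v\rangle_D=E_D[uv],\qquad \|u\|_D=E_D|u|.$$
The letter $K$ denotes an absolute constant that may change between occurrences, and $\log$ is to base 2. We ignore running time and assume the usual measurability conditions, which hold automatically if $\mathcal X$ is countable.

**Definition 1.** [16] *A noise model $\Phi$ assigns a noisy concept $\Phi_{c,D}$ to each concept $c$ and distribution $D$. For $\epsilon,\delta\in(0,1/2)$, the sample complexity $m(\epsilon,\delta)$ is the least $m$ for which some learner has the following guarantee. For all $c\in\mathcal C$ and all $D$, given $m$ examples from $\Phi_{c,D}$ and $D$, it returns $\hat c\in\mathcal C$ with $\mathrm{err}_D(\hat c,c)\le\epsilon$ with probability at least $1-\delta$. The class $\mathcal C$ is learnable w.r.t. $\Phi$ if $m(\epsilon,\delta)$ is bounded by a polynomial in $1/\epsilon$ and $1/\delta$.*

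The learner may be randomized. It knows $\mathcal C$ and $\Phi$, but neither $c$ nor $D$. The *noise rate* at $x$ is $|c(x)-\Phi_{c,D}(x)|$.

We recall the two hypotheses of [16, Theorem 6]. The model $\Phi$ is *noise-distinctive* if there are polynomial functions $\varphi:(0,1/2)\to(0,1/2)$ and $g:(0,1/2)\to(0,1)$ such that $\mathrm{err}_D(c',c)<\varphi(\epsilon)$ and $\mathrm{err}_D(\bar c,c)>\epsilon$ always imply
$$\|\Phi_{\bar c,D}-\Phi_{c,D}\|_D-\|\Phi_{c',D}-\Phi_{c,D}\|_D\ge g(\epsilon).$$
Let $\bar y_i$ be the average label of the examples whose instance is $x_i$. The model is *smooth* if the following holds with probability at least $1-\delta$, for every target $c$, every $D$, and every $m$ above a fixed polynomial in $1/\epsilon$ and $1/\delta$:
$$\Big|\frac1m\sum_{i}|\Phi_{c',\widehat D}(x_i)-\bar y_i|-\|\Phi_{c',D}-\Phi_{c,D}\|_D\Big|<\epsilon\quad\text{for all }c'\in\mathcal C.\tag{1}$$
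Under random classification noise of rate $\eta\in(0,1/2)$, the left side of (1) is at least $\eta$ when $c'=c$ and the instances are distinct. So this model is not smooth if $\mathcal X$ is infinite.

We use Sauer's lemma, Hoeffding's inequality, symmetrization, the contraction principle and Dudley's entropy bound in their standard forms (see [10]). We also use three published results.

**Fact 1.** [14] *Let $Q$ be a measure of total mass at most $M$, and let $0<u\le M$. A class of sets of VC-dimension at most $v$, where $v\ge1$, can be partitioned into at most $(KM/u)^v$ parts such that $Q(A\triangle A')\le u$ for any $A,A'$ in the same part.*

**Fact 2.** [19] *Fix $c\in\mathcal C$, $D$, and $p,\delta\in(0,1/2)$. If $m\ge K(d\ln(1/p)+\ln(1/\delta))/p$, then with probability at least $1-\delta$ all $c'\in\mathcal C$ satisfy*
$$|\mathrm{err}_{\widehat D}(c,c')-\mathrm{err}_D(c,c')|\le\tfrac12\max\{\mathrm{err}_D(c,c'),p\}.$$

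**Fact 3.** [11] *Let $Z=\sup_h\sum_{i=1}^m h(z_i)$, where the $z_i$ are i.i.d. and each $h(z_i)$ has mean zero, variance at most $r$, and absolute value at most $B$. For $u>0$, with probability at least $1-e^{-u}$,*
$$Z\le 2EZ+\sqrt{2mru}+2Bu.$$

## 3 A characterization for oblivious class noise

We begin with noise that depends arbitrarily on the instance and the target, but not on the distribution. We allow a concept to have several noisy versions, so that adversarial models such as Massart noise are included.

### 3.1 Gap and straddling dimension

**Definition 2.** *An oblivious noise model for $\mathcal C$ is a set of pairs $\theta=(c,f)$, called candidates, where $c\in\mathcal C$ and $f$ is a noisy concept. Every $c\in\mathcal C$ occurs in some candidate. The model is single-valued if every $c$ occurs exactly once.*

Sample complexity and learnability are defined as before. The learner must approximate $c$ from a sample from $f$ and $D$, for every candidate $(c,f)$ and every $D$. The single-valued oblivious models are exactly the models of Definition 1 in which $\Phi_{c,D}=\Phi_c$ does not depend on $D$.

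Let $\alpha(p)=\arcsin\sqrt p$. The Bernoulli distributions with means $p$ and $p'$ have Hellinger affinity $\cos(\alpha(p)-\alpha(p'))$. Moreover, $|\alpha(p)-\alpha(p')|\ge|p-p'|$.

**Definition 3.** *The gap $\gamma$ is the infimum of $|\alpha(f(x))-\alpha(f'(x))|$ over all candidates $(c,f),(c',f')$ and all $x$ with $c(x)\ne c'(x)$.*

**Definition 4.** *A finite set $I\subseteq\mathcal X$ is straddled at a candidate $(c,f)$ if for every $\sigma\in\{-1,1\}^I$ there is a candidate $(c',f')$ such that*
$$c'(x)\ne c(x)\quad\text{and}\quad\sigma_x\,(f'(x)-f(x))>0\qquad\text{for all }x\in I.$$
*The straddling dimension $k$ is the supremum of the sizes of the sets that are straddled at some candidate.*

For example, if all noise rates are at most $\eta<1/2$, then $k=0$ and $\gamma\ge1-2\eta$. The separated models of [24] with binary labels and observations also have $k=0$, because at each instance the two true labels correspond to disjoint intervals of values.

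**Theorem 1.** *For every concept class $\mathcal C$ and oblivious noise model, the following are equivalent.*

1. *$\mathcal C$ is learnable.*
2. *$m(1/8,1/8)$ is finite.*
3. *$d<\infty$, $\gamma>0$ and $k<\infty$.*

*When these conditions hold,*
$$m(1/8,1/8)\ \ge\ \frac1K\Big(d+\frac1{\gamma^2}+\frac{\sqrt k}{\log(k+2)}\Big)\tag{2}$$
*and, for all $\epsilon,\delta\in(0,1/2)$,*
$$m(\epsilon,\delta)\ \le\ K\,\frac{d\ln(1/\epsilon)+k+\ln(1/\delta)}{\gamma^2\epsilon}.\tag{3}$$

Statement 1 clearly implies statement 2. In Section 3.2 we derive statement 3 and (2) from statement 2. In Section 4.1 we derive (3), and hence statement 1, from statement 3.

As an illustration, let $\mathcal G$ be a class of regions of VC-dimension $v$. Suppose the noise rate varies arbitrarily in $[0.6,0.7]$ on an unknown region $G\in\mathcal G$, and arbitrarily in $[0,0.1]$ elsewhere. Then $f(x)$ lies in $[0,0.1]\cup[0.6,0.7]$ if $c(x)=0$, and in $[0.3,0.4]\cup[0.9,1]$ if $c(x)=1$. No threshold separates these two sets. On an infinite space, the noisy concepts also have infinite fat-shattering dimension at small scales.

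Nevertheless, $\gamma\ge0.2$. For fixed $(c,f)$ and $x$ with $c'(x)\ne c(x)$, the sign of $f'(x)-f(x)$ is determined by whether $x$ lies in the region of $(c',f')$. So $\mathcal G$ shatters every straddled set, and $k\le v$. Hence $O((d\ln(1/\epsilon)+v+\ln(1/\delta))/\epsilon)$ examples suffice.

For oblivious noise, the hypothesis of [16, Theorem 6] falls within the case $k=0$, and smoothness is not needed.

**Corollary 1.** *If a single-valued oblivious model is noise-distinctive, then $k=0$ and $\gamma\ge g(1/4)$. If also $d<\infty$, then $m(\epsilon,\delta)\le K(d\ln(1/\epsilon)+\ln(1/\delta))/(g(1/4)^2\epsilon)$.*

*Proof.* Suppose $c(x)=c'(x)\ne\bar c(x)$. Noise-distinctiveness for the point mass at $x$ gives
$$|\Phi_{\bar c}(x)-\Phi_c(x)|\ge|\Phi_{c'}(x)-\Phi_c(x)|+g(1/4).$$
Taking $c'=c$ bounds the gap. The inequality also prevents $\Phi_{\bar c}(x)$ from lying between $\Phi_c(x)$ and $\Phi_{c'}(x)$, so no singleton is straddled. Now apply (3). □

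### 3.2 Lower bounds for every noise model

The first lemma holds for the models of both Definition 1 and Definition 2. Part (b) is the packing argument of Benedek and Itai [5].

**Lemma 1.** *Let $m=m(\epsilon,1/8)$ be finite, and fix $D$.*

*(a) Consider a fixed target and a random target whose concepts are always more than $2\epsilon$ apart. The two resulting distributions of samples of size $m$ have total variation distance at least $3/4$. In particular, $m\ge1$.*

*(b) There is a set of at most $2^{m+1}$ concepts such that every $c\in\mathcal C$ is within $2\epsilon$ of one of them.*

*Proof.* (a) The output is within $\epsilon$ of the fixed concept with probability at least $7/8$ in the first case and at most $1/8$ in the second. A point mass on which two concepts differ now gives $m\ge1$.

(b) Take $t$ concepts that are pairwise more than $2\epsilon$ apart, each with a noisy version. For a fixed labeled sample, the events that the output is within $\epsilon$ of each of them are disjoint. Given the instances, there are $2^m$ label vectors, each of probability at most 1 under any target. Summing the success probabilities gives $7t/8\le2^m$. A maximal family of this kind is the required set. □

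On a straddled set, we want to mix wrong candidates so that they imitate the target. The difficulty is that the magnitude of $f'(x)-f(x)$ may depend on the whole sign pattern. The next lemma removes this dependence on a large subset. Its proof adapts the counting argument of Alon et al. [1]; see also Kerr and Li [18] for statements of this type.

**Lemma 2.** *Let $n\ge1$, let $V$ be a set of $q$ values, and let $v:\{-1,1\}^n\to V^n$ be any map. There are a set $I\subseteq\{1,\dots,n\}$ with*
$$n\le(2|I|+1)\log^2(2nq)$$
*and values $a_i^-,a_i^+\in V$ for $i\in I$, such that every $\tau\in\{-1,1\}^I$ extends to some $\sigma\in\{-1,1\}^n$ with $v_i(\sigma)=a_i^{\tau_i}$ for all $i\in I$.*

*Proof.* Call a triple $(I,a^-,a^+)$ a *box*. Say that $A\subseteq\{-1,1\}^n$ *carries* the box if all the required extensions can be found in $A$. Let $s(A)$ be the number of boxes carried by $A$. We show by induction on $j$ that $|A|\ge(2nq)^j$ implies $s(A)\ge2^j$. For $j=0$, a nonempty set carries the empty box.

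Let $j\ge1$, so that $|A|\ge2$. There is a coordinate $i$ in which each sign occurs at least $|A|/(2n)$ times. Otherwise fewer than $|A|/2$ members of $A$ would differ from the coordinatewise majority vector, whereas at least $|A|-1$ do. By the pigeonhole principle, there are subsets $A^-,A^+\subseteq A$, each of size at least $|A|/(2nq)$, such that on $A^\pm$ we have $\sigma_i=\pm1$ and $v_i(\sigma)$ is constant.

A box carried by $A^-$ or $A^+$ does not use coordinate $i$ and is carried by $A$. A box carried by both yields one more box carried by $A$, obtained by adding coordinate $i$ with the two constant values. Hence $s(A)\ge s(A^-)+s(A^+)\ge2^j$.

Let $\lambda=\log(2nq)\ge1$, and let $\ell$ be the largest $|I|$ among the boxes carried by the whole cube. There are at most $(1+nq^2)^\ell\le2^{2\ell\lambda}$ boxes with $|I|\le\ell$. Thus $\lfloor n/\lambda\rfloor\le2\ell\lambda$, which gives $n\le(2\ell+1)\lambda^2$. □

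*Proof of Theorem 1 (necessity and the lower bound).* Let $m=m(1/8,1/8)$ be finite.

*VC-dimension.* Let $D$ be uniform on a shattered set of size $n$. By Hoeffding's inequality, at most a fraction $e^{-n/8}$ of its labelings lie within $1/4$ of a given concept. Lemma 1(b) gives $e^{n/8}\le2^{m+1}$. Hence $d\le12m$.

*Gap.* Take two candidates with $c(x)\ne c'(x)$, and let $\beta=|\alpha(f(x))-\alpha(f'(x))|$. Under the point mass at $x$, the two sample distributions have affinity $\cos^m\beta$. Their total variation distance is therefore at most $\sqrt{1-\cos^{2m}\beta}\le\beta\sqrt m$. By Lemma 1(a), $\gamma\ge3/(4\sqrt m)$.

*Straddling dimension.* Let $\{z_1,\dots,z_n\}$ be straddled at $(c,f)$, with witnesses $(c_\sigma,f_\sigma)$. We may assume $n>m$. Define $v_i(\sigma)$ by rounding $f_\sigma(z_i)$ to a multiple of $1/(4m)$, upwards if $\sigma_i=1$ and downwards otherwise. Apply Lemma 2 with $q=4m+1\le4n$. The resulting values satisfy
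$$a_i^-<f(z_i)<a_i^+\qquad(i\in I).$$

We claim that $|I|\le m^2$. Suppose $I$ is nonempty, and let $D$ be uniform on $\{z_i:i\in I\}$. Choose independent random signs $\tau_i$ with $E[a_i^{\tau_i}]=f(z_i)$, and let $\sigma$ be the extension of $\tau$ given by Lemma 2. The random target $(c_\sigma,f_\sigma)$ always satisfies $\mathrm{err}_D(c,c_\sigma)=1$.

Replacing $f_\sigma$ by its rounded values changes the sample distribution by at most $m/(4m)=1/4$ in total variation. The $m$ instances are distinct except with probability at most $m^2/(2|I|)$. Given distinct instances, the labels from the rounded random target are independent, with means given by $f$. They are then distributed exactly as under $(c,f)$. Lemma 1(a) yields
$$\frac34\le\frac14+\frac{m^2}{2|I|},$$
which proves the claim. Hence $n\le3m^2\log^2(8n^2)$. So $k$ is finite, and the three estimates together give (2). □

The square root in (2) cannot be improved. Let $\mathcal C=\{\emptyset,\mathcal X\}$, with candidates $(\emptyset,1/2)$ and $(\mathcal X,f)$ for all $f:\mathcal X\to\{0,1\}$. Then $d=1$, $\gamma=\pi/4$ and $k=|\mathcal X|$. For finite $\mathcal X$, consider the learner that returns $\emptyset$ exactly when some instance occurs with both labels. By the birthday bound, it shows that $m(1/8,1/8)=O(\sqrt k)$. For infinite $\mathcal X$, the class is not learnable, so the condition on $k$ does not follow from the other two.

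### 3.3 Noise models of maximal sample complexity

No term in (3) can be reduced. The terms in $d$ and $\delta$ are already needed for classical noise (cf. [20, 21]), and we include the argument for completeness. The term in $k$ comes from noisy parities.

**Theorem 2.** *Let $d\ge1$, $k\ge0$, $0<\gamma\le\pi/6$, $0<\epsilon\le1/128$ and $0<\delta\le1/8$. There is a class of VC-dimension at most $d$, with a single-valued oblivious model of gap $\gamma$ and straddling dimension at most $k$, for which*
$$m(\epsilon,\delta)\ge\frac{d\ln(1/\epsilon)+k+\ln(1/\delta)}{K\gamma^2\epsilon}.$$

*Proof.* It suffices to give an example for each term and take the hardest one. We use the following consequence of data processing. If an event has probability at least $7/8$ under $P$ and at most $a\le1/4$ under $P'$, then
$$\mathrm{KL}(P\|P')\ge\tfrac78\ln(1/a)-\ln2\ge\tfrac38\ln(1/a).\tag{4}$$

*The term in $d$.* Let $L=\lfloor1/(2\epsilon)\rfloor\ge64$. Let $\mathcal X$ consist of $d$ rows of $L$ points, and let $\mathcal C$ consist of the sets with exactly one point in each row. Use random classification noise of rate $\eta=(1-\sin\gamma)/2$. The VC-dimension is $d$, the gap is $\gamma$, and the straddling dimension is 0. The divergence between the two label distributions is at most $4\gamma^2$.

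Take $D$ and the target uniform, and let $P$ be the joint distribution of target, sample and output. Define $P'$ in the same way, except that all labels have mean $\eta$. Then $\mathrm{KL}(P\|P')\le4m\gamma^2/L$. Error at most $\epsilon$ requires matching the target in at least half of the rows. Under $P'$ the output is independent of the target, so this has probability at most $2^dL^{-d/2}\le1/4$. By (4), $m\ge d\ln(1/\epsilon)/(K\gamma^2\epsilon)$.

*The term in $\delta$.* In the same class, take two concepts that differ in one row only. Put total mass $3\epsilon$ on their two points of disagreement, and the rest on a third point. The divergence between the sample distributions is at most $12m\gamma^2\epsilon$. Apply (4), with $a=\delta$, to the event that the output is within $\epsilon$ of the first concept.

*The term in $k$.* Let $k\ge1$. Let $\mathcal X$ consist of the cube $\{0,1\}^k$, a point $t_a$ for each $a\in\{0,1\}^k$, and one further point $*$. The concepts are $\emptyset$ and the sets $c_a=\{0,1\}^k\cup\{t_a\}$, so the VC-dimension is 1. Off the cube there is no noise. On the cube, put
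$$\Phi_\emptyset(x)=\tfrac12,\qquad\Phi_{c_a}(x)=\tfrac12\big(1+h(-1)^{a\cdot x}\big),\qquad h=\sin2\gamma .$$
The gap is $\gamma$. There are only $2^k+1$ candidates, so the straddling dimension is at most $k$.

Let $D$ spread mass $3\epsilon$ uniformly over the cube and put the rest on $*$. Since the parities are orthonormal, the $\chi^2$-divergence of the sample distribution for a uniformly random $c_a$ from that for $\emptyset$ equals
$$2^{-k}\big((1+3\epsilon h^2)^m-1\big).$$
By Lemma 1(a), successful learning requires this to be at least $4(3/4)^2>1$. Hence $m\ge k\ln2/(12\gamma^2\epsilon)$. □

## 4 Strategies that compare noisy concepts

The strategies in [16] score each concept separately by its fit to the sample. Ours use the sample only to evaluate differences between noisy concepts.

### 4.1 Minimax disagreement strategies

Fix an oblivious model with $d,k<\infty$ and $\gamma>0$. We measure the deviation of a label $y$ from a predicted mean $p$ by the truncated standardized residual
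$$\xi(p,y)=\frac{y-p}{\max\{\sqrt{p(1-p)},\ \frac12\sin(\gamma/2)\}}.$$

**Lemma 3.** *(a) We have $|\xi(p,y)|\le7/\gamma$. If $y$ is Bernoulli with mean $p$, then $E\,\xi(p,y)=0$ and $E\,\xi(p,y)^2\le1$.*

*(b) If $\alpha(p')-\alpha(p)\ge\gamma$, then $\xi(p,y)-\xi(p',y)\ge\gamma/2$ for both $y\in\{0,1\}$.*

*Proof.* Let $a=\frac12\sin(\gamma/2)$. Then $a\ge\gamma/(2\pi)$, and (a) follows. For (b), put $t=\alpha(p)\in[0,\pi/2]$, so that
$$\xi(p,1)=\min\{\cot t,\ \cos^2t/a\},\qquad\xi(p,0)=-\min\{\tan t,\ \sin^2t/a\}.$$
Both functions are nonincreasing in $t$. On $[\gamma/4,\pi/2-\gamma/4]$ they equal $\cot t$ and $-\tan t$, whose derivatives are at most $-1$. The interval $[\alpha(p),\alpha(p')]$ meets this range in an interval of length at least $\gamma/2$. □

For candidates $\theta=(c,f)$ and $\theta'=(c',f')$, define
$$w_{\theta,\theta'}(x)=\mathbf 1[c(x)\ne c'(x)]\ \mathrm{sign}(f'(x)-f(x)),\qquad T(\theta,\theta')=\sum_{i=1}^m w_{\theta,\theta'}(x_i)\,\xi(f(x_i),y_i).$$
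Thus $T(\theta,\theta')$ measures how far the labels deviate from $f$ in the direction of $f'$, on the instances where the concepts disagree. Since $w_{\theta',\theta}=-w_{\theta,\theta'}$, Lemma 3(b) gives, for every sample,
$$T(\theta,\theta')+T(\theta',\theta)\ge\frac{\gamma m}2\,\mathrm{err}_{\widehat D}(c,c').\tag{5}$$

**Definition 5.** *A candidate $\theta$ loses to $\theta'$ if $T(\theta,\theta')\ge T(\theta',\theta)$. The score of $\theta=(c,f)$ is the maximum of $\mathrm{err}_{\widehat D}(c,c')$ over the candidates $(c',f')$ to which it loses. A minimax disagreement strategy returns the concept of a candidate of minimum score.*

Every candidate loses to itself, and all scores are multiples of $1/m$. So the maximum and the minimum exist.

Because of (5), we only need to control $T(\theta,\cdot)$ for the one true candidate $\theta$. The next lemma does this. Its proof uses a standard self-bounding argument (see [12]), with a two-stage cover that keeps the logarithm away from $k$.

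**Lemma 4.** *Let the sample come from $\theta=(c,f)$ and $D$. Let $0<r\le1$, $u>0$ and $\Lambda=d\ln(e/r)+k$. With probability at least $1-e^{-u}$, all candidates $\theta'=(c',f')$ with $\mathrm{err}_D(c,c')\le r$ satisfy*
$$T(\theta,\theta')\le K\Big(\sqrt{mr(\Lambda+u)}+\frac{\Lambda+u}\gamma\Big).$$

*Proof.* Let $W$ be the set of functions $w_{\theta,\theta'}$ for these $\theta'$. It contains the zero function. Since $\gamma>0$, the support of $w_{\theta,\theta'}$ is $c\triangle c'$. So the class of supports has VC-dimension at most $d$.

*Step 1: counting patterns.* Consider $n\ge d+k$ points. By Sauer's lemma, the supports have at most $\sum_{j\le d}\binom nj$ traces on them. Fix one trace. Any subset of it that is shattered by the corresponding sign patterns is straddled at $\theta$, so there are at most $\sum_{j\le k}\binom nj$ such patterns. Hence $W$ has at most $(en/(d+k))^{2(d+k)}$ restrictions to the $n$ points. For $n=10(d+k)$ this is less than $2^n$. So the sets $\{w=1\}$, $w\in W$, form a class of VC-dimension at most $10(d+k)$, and so do the sets $\{w=-1\}$.

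*Step 2: covering.* Fix the sample and put
$$\xi_i=\xi(f(x_i),y_i),\qquad M=\sum_i\xi_i^2,\qquad R=\sup_{w\in W}\sum_iw(x_i)^2\xi_i^2\le M.$$
Let $Q$ be the measure that places mass $\xi_i^2$ at $x_i$ for each $i$. Suppose $0<s\le R$. By Fact 1, we can partition $W$ into at most $(KM/s)^d$ parts, within each of which any two supports differ by $Q$-mass at most $s$.

In each part, fix one support $S$, and note that $Q(S)\le R$. Apply Fact 1, with $Q$ restricted to $S$, to the sets $\{w=1\}$ and to the sets $\{w=-1\}$. This splits the part into at most $(KR/s)^{20(d+k)}$ pieces. For $w,w'$ in one piece, the $Q$-integral of $|w-w'|$ is at most $2s$ on $S$ and at most $2s$ off $S$. Hence $\int(w-w')^2dQ\le8s$.

So for $0<t\le\sqrt R$, the logarithm of the $L_2(Q)$-covering number of $W$ at radius $t$ is at most
$$K\big(d\ln(eM/R)+(d+k)\ln(eR/t^2)\big).$$
Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Dudley's bound, integrated over $0<t\le\sqrt R$, gives
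$$E_\sigma\sup_{w\in W}\sum_i\sigma_iw(x_i)\xi_i\le K\sqrt{H(R,M)},\qquad H(R,M)=R\,\big(d\ln(eM/R)+k\big).\tag{6}$$
With $H(0,M)=0$, this also holds when $R=0$.

*Step 3: averaging over the sample.* Let $A\ge0$ be the expectation of the left side of (6), and let $B=7/\gamma$. By Lemma 3(a), $EM\le m$ and $E[w(x_i)^2\xi_i^2]\le r$ for each $w\in W$. The map $t\mapsto t^2$ is $2B$-Lipschitz on $[-B,B]$. Symmetrization and contraction therefore give
$$ER\le mr+4BA.$$
On the region $0\le R\le M$, the function $H$ is jointly concave and nondecreasing in each argument. Put $R^*=\max\{ER,mr\}$, so that $mr\le R^*\le m$. By (6) and Jensen's inequality,
$$A^2\le K\,H(R^*,m)\le K\Lambda R^*\le K\Lambda(mr+4BA).$$
Hence $A\le K(\sqrt{mr\Lambda}+B\Lambda)$.

Finally, let $Z=\sup_{w\in W}\sum_iw(x_i)\xi_i$. The summands have mean zero, variance at most $r$, and absolute value at most $B$. Symmetrization gives $EZ\le2A$, and Fact 3 completes the proof. □

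*Proof of Theorem 1 (the upper bound).* Let $\theta=(c,f)$ be the target. Put
$$p=\epsilon/4,\qquad\Gamma=d\ln(e/p)+k+1+\ln(2/\delta).$$
Let $m\ge K_0\Gamma/(\gamma^2p)$ for a sufficiently large absolute constant $K_0$. This requirement has the form (3).

For $1\le j\le\lceil\log(1/p)\rceil$, apply Lemma 4 with $r_j=\min\{2^jp,1\}$ and $u_j=j+\ln(2/\delta)$. The failure probabilities sum to at most $\delta/2$. Since $r_j\ge2^{j-1}p\ge jp$, we have
$$d\ln(e/r_j)+k+u_j\le j\Gamma\le\gamma^2mr_j/K_0.$$
For large $K_0$, the lemma thus gives, for all $j$ and all $\theta'=(c',f')$,
$$\mathrm{err}_D(c,c')\le r_j\quad\Longrightarrow\quad T(\theta,\theta')<\gamma mr_j/16.\tag{7}$$
The conclusion of Fact 2 also holds, except with probability $\delta/2$. Assume both events.

Suppose $\mathrm{err}_D(c,c')>p$, and choose $j$ with $r_j/2\le\mathrm{err}_D(c,c')\le r_j$. By Fact 2, $\mathrm{err}_{\widehat D}(c,c')\ge r_j/4$. By (5), $T(\theta,\theta')+T(\theta',\theta)\ge\gamma mr_j/8$. Together with (7), this shows that $\theta$ does not lose to $\theta'$.

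So $\theta$ loses only to candidates with $\mathrm{err}_D(c,c')\le p$. By Fact 2, its score is at most $3p/2$. The selected candidate $\hat\theta=(\hat c,\hat f)$ then also has score at most $3p/2$. One of $\theta$ and $\hat\theta$ loses to the other, so $\mathrm{err}_{\widehat D}(c,\hat c)\le3p/2$. A last use of Fact 2 gives $\mathrm{err}_D(c,\hat c)\le3p<\epsilon$. □

### 4.2 Noise that depends on the distribution

We return to Definition 1. Collecting all pairs $(c,\Phi_{c,D})$ into one oblivious model makes (3) available for every $\Phi$. This may discard useful information about $D$. To obtain an exact condition, we assume that the empirical distribution approximately determines the noise.

**Definition 6.** *A noise model $\Phi$ is stable w.r.t. $\mathcal C$ if there is a polynomial $M$ such that, for all $\beta\in(0,1/2)$, all $c\in\mathcal C$, all $D$ and all $m\ge M(1/\beta)$,*
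$$E\,\|\Phi_{c,\widehat D}-\Phi_{c,D}\|_{\widehat D}\le\beta.$$

Stability covers the *$\rho$-distance model* of [16] on bounded subsets of $\mathbb R^n$. In that model, $\Phi_{c,D}(x)=\Pr_{x'\sim D}[c(x')=1\mid\mathrm{dist}(x,x')<\rho]$ for $x$ in the support of $D$.

**Proposition 1.** *The following models are stable: (a) single-valued oblivious models; (b) smooth models; (c) the $\rho$-distance model, if $\mathcal X$ can be partitioned into finitely many sets of diameter less than $\rho$.*

*Proof.* Part (a) is immediate.

For (b), use (1) with $c'=c$ and $\epsilon=\delta=\beta/2$. It gives $E[\frac1m\sum_i|\Phi_{c,\widehat D}(x_i)-\bar y_i|]\le\beta$. Given the instances, $\bar y_i$ has mean $\Phi_{c,D}(x_i)$. Jensen's inequality now gives stability.

For (c), let the partition have $t$ sets, and let $b(x)$ be the mass of the open $\rho$-ball around $x$. This ball contains the set to which $x$ belongs, so $E_D[1/b]\le t$. Condition on $x_i$ and on the number $n$ of other sampled instances in its ball. The mean squared error of $\Phi_{c,\widehat D}(x_i)$ is then at most $(1+n/4)/(1+n)^2\le1/(1+n)$. Since $n$ is binomial with parameters $m-1$ and $b(x_i)$, we have $E[1/(1+n)\mid x_i]\le1/(mb(x_i))$. So the expectation in Definition 6 is at most $\sqrt{t/m}$. □

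Random classification noise shows that stability is strictly weaker than smoothness.

Noise-distinctiveness ensures that distant concepts have noisy versions whose difference is large. The exact condition also limits the number of directions in which these differences can point. We express it by a variant of the statistical query dimension [8, 23].

**Definition 7.** *Let $U_{D,\epsilon}=\{\Phi_{c,D}-\Phi_{c',D}: c,c'\in\mathcal C,\ \mathrm{err}_D(c,c')>\epsilon\}$. For $\tau>0$, let $N(\epsilon,\tau)$ be the supremum, over all $D$, of the lengths of sequences $u_1,\dots,u_n$ in $U_{D,\epsilon}$ with $|\langle u_a,u_b\rangle_D|\le\tau$ for all $a\ne b$. Repetitions are allowed.*

**Theorem 3.** *Let $\Phi$ be stable w.r.t. $\mathcal C$. Then $\mathcal C$ is learnable w.r.t. $\Phi$ if and only if $d<\infty$ and there is a polynomial $P$ such that, for all $\epsilon\in(0,1/2)$, we have $P(1/\epsilon)\ge1$ and*
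$$N\big(\epsilon,1/P(1/\epsilon)\big)\le2^{P(1/\epsilon)}.\tag{8}$$
*Both conditions are necessary even without stability.*

For necessity, we change one label at a time, as in the simulation of multi-example queries by Blum, Kalai and Wasserman [9]. Blais and Yoshida [7] prove a related reduction of sample-based testers to linear statistics. The use of a maximal nearly orthogonal sequence follows [8, 23].

*Proof. Necessity.* Finiteness of $d$ follows from Lemma 1(b), as in Section 3.2. Take a learner that uses $m=m(\epsilon/8,1/8)$ examples. We show that
$$N\big(\epsilon,1/(8m^2)\big)\le32m^44^m\le2^{8m^2}.\tag{9}$$
This implies (8), because $N$ is nondecreasing in $\tau$.

Fix $D$. Lemma 1(b) gives an $\epsilon/4$-cover of $\mathcal C$ of size at most $2^{m+1}$. For a concept $b$ in the cover and a sample $S$, let $F_b(S)$ be the probability that the learner's output on $S$ is within $\epsilon/2$ of $b$.

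For $\mathbf x\in\mathcal X^m$, let $W(\mathbf x)$ consist of all functions
$$w(x)=F_b(S^{j\leftarrow(x,1)})-F_b(S^{j\leftarrow(x,0)}).$$
Here $b$ is in the cover, $1\le j\le m$, $S$ is any labeling of $\mathbf x$, and the superscript replaces the $j$th example. These functions take values in $[-1,1]$, and $|W(\mathbf x)|\le2^{m+1}\cdot m\cdot2^{m-1}=m4^m$.

Let $u=\Phi_{c,D}-\Phi_{c',D}$ with $\mathrm{err}_D(c,c')>\epsilon$, and choose $b$ within $\epsilon/4$ of $c$. The expectation of $F_b$ is at least $7/8$ under target $c$ and at most $1/8$ under target $c'$. Switch the source of the labels from $\Phi_{c',D}$ to $\Phi_{c,D}$, one position at a time. Some step raises the expectation by at least $3/(4m)$. That increment is the expectation, over the other examples, of $\langle w,u\rangle_D$ for the corresponding $w$. Therefore
$$E_{\mathbf x\sim D^m}\max_{w\in W(\mathbf x)}\langle w,u\rangle_D\ge\frac3{4m}.$$
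The maximum never exceeds 1, so it is at least $1/(2m)$ with probability at least $1/(4m)$.

Now let $u_1,\dots,u_n$ be as in Definition 7, with $\tau=1/(8m^2)$. By averaging over $\mathbf x$ and then over $W(\mathbf x)$, there is a single $w$ with $\langle w,u_a\rangle_D\ge1/(2m)$ for all $a$ in a set $J$ of size at least $n/(4m^24^m)$. By the Cauchy–Schwarz inequality,
$$\frac{|J|^2}{4m^2}\le E_D\Big(\sum_{a\in J}u_a\Big)^2\le|J|+\frac{|J|^2}{8m^2}.$$
Thus $|J|\le8m^2$, which proves (9).

*Sufficiency.* Let $\tau=1/P(2/\epsilon)$ and $N=N(\epsilon/2,\tau)$. Using only the instances, the learner chooses a sequence $u_1,\dots,u_n$ in $U_{\widehat D,\epsilon/2}$ that satisfies $|\langle u_a,u_b\rangle_{\widehat D}|\le\tau$ for $a\ne b$ and cannot be extended. Then $n\le N$. The learner returns any $\hat c\in\mathcal C$ with
$$\Big|\frac1m\sum_iu_a(x_i)\big(\Phi_{\hat c,\widehat D}(x_i)-y_i\big)\Big|\le\frac\tau2\qquad\text{for all }a\le n,\tag{10}$$
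or an arbitrary concept if there is none. Take
$$m\ge\max\Big\{M\Big(\frac{12}{\tau\delta}\Big),\ \frac8{\tau^2}\ln\frac{6(N+1)}\delta,\ K\,\frac{d\ln(1/\epsilon)+\ln(3/\delta)}\epsilon\Big\}.$$
By (8), the right side is polynomially bounded in $1/\epsilon$ and $1/\delta$. For target $c$, each of the following three events has probability at least $1-\delta/3$.

- $\|\Phi_{c,\widehat D}-\Phi_{c,D}\|_{\widehat D}\le\tau/4$. This follows from stability and Markov's inequality.
- $|\frac1m\sum_iu_a(x_i)(\Phi_{c,D}(x_i)-y_i)|\le\tau/4$ for all $a\le n$. This follows from Hoeffding's inequality, conditionally on the instances.
- The conclusion of Fact 2 holds with $p=\epsilon$.

On the first two events, $c$ satisfies (10), and hence so does the output $\hat c$. Then $u=\Phi_{\hat c,\widehat D}-\Phi_{c,\widehat D}$ satisfies $|\langle u,u_a\rangle_{\widehat D}|\le\tau$ for all $a$. Since the sequence cannot be extended, $u\notin U_{\widehat D,\epsilon/2}$. So $\mathrm{err}_{\widehat D}(\hat c,c)\le\epsilon/2$, and the third event gives $\mathrm{err}_D(\hat c,c)\le\epsilon$. □

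By Proposition 1(b), Theorem 3 replaces the sufficient condition of [16, Theorem 6] by an exact one, on a strictly larger family of models.

Some restriction on the dependence on $D$ is needed. Without one, the framework contains every problem of testing between two families of distributions.

**Proposition 2.** *Let $\mathcal D_0,\mathcal D_1$ be disjoint sets of distributions, and let $\mathcal C=\{\emptyset,\mathcal X\}$. There is a noise-distinctive model satisfying (8) under which $\mathcal C$ is learnable if and only if a fixed number of unlabeled instances suffices to distinguish $\mathcal D_0$ from $\mathcal D_1$ with error probability at most $1/8$. In particular, Theorem 3 fails without stability.*

*Proof.* Put $\Phi_{c,D}=c$ for $D\in\mathcal D_0$, $\Phi_{c,D}=1-c$ for $D\in\mathcal D_1$, and $\Phi_{c,D}=(1+c)/3$ otherwise. Every member of $U_{D,\epsilon}$ is a constant of absolute value at least $1/3$. So $\Phi$ is noise-distinctive with $g=1/3$, and $N(\epsilon,1/10)=1$.

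Given a learner, attach the label 0 to every instance. This simulates the target $\emptyset$ under $\mathcal D_0$ and the target $\mathcal X$ under $\mathcal D_1$, so it yields a test.

Conversely, given a test, draw $K\ln(1/\delta)$ independent batches of the size it requires. If both labels occur, return the concept given by the majority label. Otherwise run the test on each batch, and return the common label or its complement according to whether the majority vote is $\mathcal D_0$ or $\mathcal D_1$. By Hoeffding's inequality, this fails with probability at most $\delta$ in each of the three cases defining $\Phi$.

For the last claim, let $\mathcal X$ have two points, and classify distributions by whether the mass of the first point is rational. Each family is dense, so no fixed sample size distinguishes them. □

## 5 Conclusions

When class noise does not depend on the distribution, there are exactly three obstacles to recovering the target: infinite VC-dimension, a vanishing gap, and infinite straddling dimension. In their absence, one strategy learns at a rate that is optimal in the worst case. In particular, learnability with $\epsilon=\delta=1/8$ already implies sample complexity $O(\ln(1/(\epsilon\delta))/\epsilon)$. For stable distribution-dependent noise, learnability is decided by the correlations among differences of noisy concepts.

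For an individual noise model, our upper and lower bounds at constant accuracy agree only up to a polynomial. The examples in Sections 3.2 and 3.3 show that closing this gap requires parameters beyond $d$, $\gamma$ and $k$. We have not addressed running time or restricted classes of distributions.
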